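\documentclass[a4paper,twoside,11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{Tm}{Theorem}[section]
\newtheorem{Df}[Tm]{Definition}
\newtheorem{Lm}[Tm]{Lemma}
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\W}{\mathcal W}
\newcommand{\E}{\mathcal E}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\title{Time encoding near the rate of innovation in reproducing kernel subspaces of mixed Lebesgue spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract:} Jiang and Sun proved that time-space signals in a reproducing kernel subspace of $L^{p,q}(\R^{d+1})$ can be recovered, with exponential convergence, from time encoding machines that fire densely enough. We study how far the firing rate can be lowered for real signals with a known amplitude bound. Let $\rho$ be the rate of innovation of the subspace. If the kernel is convolution-dominated, or satisfies a weighted Schur condition of any positive polynomial order, we design crossing and integrate-and-fire machines, with arbitrary leakage, that fire at rate at most $\rho+\varepsilon$ and admit a stable, exponentially convergent reconstruction for all $1\le p,q\le\infty$. For such kernels, no stable scheme with bounded gaps fires at a rate below $\rho$. Without any decay assumption and for $p,q\le2$, we obtain exponential convergence from exact data at rate $\rho+\varepsilon$ for crossing machines and $2\rho+\varepsilon$ for integrate-and-fire machines. This range is sharp: if $\max(p,q)>2$, there are kernels with $\rho\le3$ for which the firing rate needed for uniqueness is arbitrarily large.

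\textbf{Keywords:} time encoding machine; mixed Lebesgue space; reproducing kernel subspace; rate of innovation; critical density

{\bf MR(2000) Subject Classification:} 94A20, 46E22, 42C15.

\section{Introduction}

A signal that depends on time and space may behave quite differently in the two variables. The mixed Lebesgue spaces of Benedek and Panzone \cite{bp} allow for this by giving each variable its own exponent. For $1\le p,q\le\infty$, the norm of $L^{p,q}=L^{p,q}(\R\times\R^d)$ is
\begin{equation}
\|f\|_{L^{p,q}}=\big\|\,\|f(x,y)\|_{L^q_y(\R^d)}\big\|_{L^p_x(\R)},
\end{equation}
and $\ell^{p,q}(\Z^{d+1})$ is defined in the same way with counting measures.

Recovery from sufficiently dense samples is well understood in shift-invariant spaces \cite{ag} and in ranges of idempotent integral operators on $L^p$ \cite{ns}. Random sampling in such ranges in $L^{p,q}$ is treated in \cite{gps}. A time encoding machine (TEM) records the instants at which a signal, or its running integral, meets a test function. Reconstruction from these instants was established for bandlimited signals in \cite{lt}, for shift-invariant spaces in \cite{gv}, and for weighted reproducing kernel subspaces in \cite{j16}. A Hilbert space theory based on pseudo-inverses is given in \cite{trm}.

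Our starting point is the semi-adaptive scheme of Jiang and Sun \cite{js}. One TEM is placed at each point of a set $\Gamma=\{y_j\}\subset\R^d$ and encodes $f(\cdot,y_j)$. The set $\Gamma$ is relatively separated, meaning that unit cubes contain boundedly many of its points. Suppose that the balls $B(y_j,\delta')$ cover $\R^d$ and that consecutive firing times differ by at most $\delta$. In the notation of Section 2, put
\begin{equation}\label{r0}
r_0=\|\omega_{\sqrt{\delta^2+\delta'^2}}(K)\|_{\W},
\end{equation}
where $K$ is the kernel of the signal space. Theorems 4.3 and 4.5 of \cite{js} give iterations with error at most $r^n\|f\|_{L^{p,q}}$, provided $r<1$. For crossing machines and for integrate-and-fire machines with leakage $\alpha$, the ratio $r$ is respectively
\begin{equation}\label{old}
r_1=\|K\|_\W r_0,\qquad
r_2=\|K\|_\W\big[r_0(2\|K\|_\W+r_0)+(1-e^{-\alpha\delta})(\|K\|_\W+r_0)^2\big].
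\end{equation}
These conditions tie the number of firings to the smoothness of $K$. It can exceed the number $\rho$ of degrees of freedom per unit volume by an arbitrarily large factor (Example \ref{ex}).

In this paper we replace the smoothness of $K$ by $\rho$. We consider real signals with a known amplitude bound. We call $K$ \emph{localized} if it is convolution-dominated or has a finite weighted Schur norm of some positive polynomial order (Definition \ref{loc}). This covers the shift-invariant examples of \cite{js}. Our main results, Theorems \ref{main} and \ref{counter}, say the following.
\begin{itemize}
\item For localized $K$, suitably designed machines of either kind fire at rate at most $\rho+\varepsilon$, and one iteration converges exponentially and stably in every $L^{p,q}$. No stable scheme with bounded gaps has rate below $\rho$.
\item With no decay assumption on $K$, exponential convergence from exact data still holds for $p,q\le2$. The rate is $\rho+\varepsilon$ for crossing machines and $2\rho+\varepsilon$ for integrate-and-fire machines.
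\item For $\max(p,q)>2$, the assumptions of \cite{js} and an upper bound on $\rho$ imply no bound on the firing rate needed, even for uniqueness.
\end{itemize}
Our machines use ramps as test functions. They reduce the total number of firings, but not the number of devices, and the constants depend on $\varepsilon$. For arbitrary machines we also show that $r_0<1$ can replace both conditions in \eqref{old}. For localized $K$ and bounded gaps, our iteration converges exponentially exactly when the samples are stable.

The closest earlier results concern $L^2$. For point samples, necessary density conditions go back to Landau \cite{la} and were extended to reproducing kernel Hilbert spaces in \cite{fghkr}. Sampling sets near the critical density were obtained, under localization hypotheses, by Balan, Casazza and Landau \cite{bcl} and by Bownik and van Velthoven \cite{bv}. These theorems do not treat integrate-and-fire samples, where deleting one firing changes the next measurement, and Theorem \ref{counter} shows that they have no analogue for general Schur-class kernels when an exponent exceeds $2$. Naaman, Kvich and Eldar \cite{nke} recently reached firing rates near the coefficient rate in shift-invariant subspaces of $L^2(\R)$, by placing filters and mixers in front of the encoder. We use neither shift invariance nor a front end.

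Section 2 introduces the signal spaces and their rate of innovation. Section 3 studies the frame property of general sampling systems. Section 4 constructs the machines and proves the reconstruction theorems, and Section 5 gives the counterexample for exponents larger than two.

\section{Reproducing kernel subspaces and their rate of innovation}

Write $z=(x,y)$ and $z'=(x',y')$. The Schur norm of a kernel $K_0$ is
$$\|K_0\|_{\W^0}=\max\Big\{\sup_u\|K_0(u,\cdot)\|_{L^1},\ \sup_v\|K_0(\cdot,v)\|_{L^1}\Big\}.$$
For a kernel on $\R^{d+1}\times\R^{d+1}$, put $\|K\|_\W=\big\|\,\|K(x,y;x',y')\|_{\W^0_{y,y'}}\big\|_{\W^0_{x,x'}}$. The same notation is used for matrices indexed by $\Z^{d+1}$. The $\W$-norm is submultiplicative, and it dominates the Schur norm and the operator norm on every $L^{p,q}$ or $\ell^{p,q}$ \cite[Section 2]{js}. Let
$$\omega_\delta(K)(z,z')=\sup_{|u|,|v|\le\delta}|K(z+u,z'+v)-K(z,z')|.$$

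Throughout, $K\ne0$ is a real continuous kernel such that
\begin{equation}\label{K}
\|K\|_\W<\infty,\qquad \lim_{\delta\to0}\|\omega_\delta(K)\|_\W=0,\qquad T^2=T,
\end{equation}
where $Tf(z)=\int K(z,z')f(z')\,dz'$. The conditions \eqref{K} are those of \cite{js}. Continuity is no restriction, since the composed kernel $K\circ K$ is continuous, represents $T$ and again satisfies \eqref{K}. For continuous $K$ we have $K\circ K=K$ everywhere. The signal spaces are
$$V_{p,q}=\{f\in L^{p,q}:Tf=f\},\qquad V_2=V_{2,2}.$$
For $k\in\Z^{d+1}$, let $|k|$ be the maximum norm and $Q_k=k+[0,1)^{d+1}$. Put
$$\kappa(k,l)=\sup_{Q_k\times Q_l}|K|,\qquad \|f\|_{\E^{p,q}}=\big\|(\|f\|_{L^2(Q_k)})_k\big\|_{\ell^{p,q}}.$$
Note that $\E^{2,2}=L^2$.

\begin{Lm}\label{env}
We have $\|\kappa\|_\W<\infty$ and
\begin{equation}\label{am}
\big\|(\textstyle\sup_{Q_k}|Tf|)_k\big\|_{\ell^{p,q}}\le\|\kappa\|_\W\min\{\|f\|_{L^{p,q}},\|f\|_{\E^{p,q}}\}.
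\end{equation}
Consequently $V_{p,q}=T\E^{p,q}$ consists of bounded continuous functions, the two norms on the right are equivalent on $V_{p,q}$, and $V_{p,q}$ embeds continuously in $V_2$ if $p,q\le2$.
\end{Lm}
{\bf Proof}\ Choose $\delta$ with $\|\omega_\delta(K)\|_\W<\infty$, and divide the unit cubes into equal subcubes of diameter at most $\delta$. The step function which equals the supremum of $|K|$ on each product of two subcubes is at most $|K|+\omega_\delta(K)$. So the matrix of its values has finite $\W$-norm, and $\kappa$ is dominated by a finite sum of submatrices of this matrix.

Next, $\sup_{Q_k}|Tf|\le\sum_l\kappa(k,l)\|f\|_{L^1(Q_l)}$. The inequalities of Minkowski and H\"older now give \eqref{am}, whose left side dominates both norms of $Tf$. Finally, $|f(z)-f(z')|\le\|\omega_\delta(K)\|_\W\|f\|_\infty$ for $f\in V_{p,q}$ and $|z-z'|\le\delta$. \eop

Let $\Pi$ be the orthogonal projection of $L^2$ onto $V_2$. From now on, $Q$ denotes a cube $k+[0,N)^{d+1}$ with $k\in\Z^{d+1}$ and $N\in\mathbb N$. Put $\nu(Q)=\|\chi_Q\Pi\|_\HS^2$, the integral over $Q$ of the diagonal of the reproducing kernel of $V_2$. Since $\Pi=T\Pi$, we have $\nu(Q)\le\|\chi_QT\|^2_\HS\le\|\kappa\|_\W^2|Q|$. The \emph{rate of innovation} $\rho$, and the \emph{rate} $D(\Lambda)$ of a family of points $\Lambda$, are
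$$\rho=\limsup_{|Q|\to\infty}\frac{\nu(Q)}{|Q|},\qquad D(\Lambda)=\limsup_{|Q|\to\infty}\frac{\#(\Lambda\cap Q)}{|Q|},$$
where all positions of $Q$ are allowed.

\begin{Df}\label{loc}
A nonnegative matrix $a$ on $\Z^{d+1}$ is localized if one of the following holds:
\begin{enumerate}
\item[(L1)] $\|(1+|k-l|)^sa(k,l)\|_\W<\infty$ for some $s>0$;
\item[(L2)] $a(k,l)\le\theta(k-l)$ for some $\theta\in\ell^1$.
\end{enumerate}
The kernel $K$ is localized if $\kappa$ is.
\end{Df}

Each of the two classes contains the bounded band matrices and is closed under sums, products and transposition. The next lemma is a mixed-norm version of results of Shin and Sun \cite{ss} and Tessera \cite{te}. Its proof uses their commutator method, which goes back to Sj\"ostrand \cite{sj}. For a sequence $c$ with entries in Banach spaces, we write $|c|=(\|c(k)\|)_k$ and $\|c\|_{p,q}=\|\,|c|\,\|_{\ell^{p,q}}$.

\begin{Lm}\label{transfer}
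Let $A=(A_{kl})$ be a matrix of operators between Banach spaces, with $\|A_{kl}\|\le a(k,l)$ and $a$ localized. Suppose that, for one pair $(p,q)$, we have $\|c\|_{p,q}\le C_0\|Ac\|_{p,q}$ whenever $\|c\|_{p,q}<\infty$. Then the same holds for every pair, with a constant depending only on $C_0$, $a$ and $d$.
\end{Lm}
{\bf Proof}\ We first prove the analogous statement for unmixed norms on $\Z^n$, with $\W^0$ in place of $\W$ in (L1). We may assume $s\le1$. Suppose that the inequality holds in $\ell^p$.

Let $a_N(k,l)=a(k,l)\min\{1,|k-l|/N\}$, and let $A^N$ be the part of $A$ with $|k-l|\le N$. Since $\|a_N\|_{\W^0}\to0$, we have $\|c\|_p\le2C_0\|A^Nc\|_p$ for large $N$. For $m\in N\Z^n$, put $\psi_m(k)=\min\{1,(2-|k-m|/N)_+\}$. The sequence $A^N(\psi_mc)$ is supported in $\{|k-m|\le3N\}$. As $\psi_m$ is $1/N$-Lipschitz,
$$|A^N(\psi_mc)|\le|Ac|+a_N|c|.$$
For another exponent $p_1$, define $[b]=\big\|(\|b\|_{\ell^p(m+[0,N)^n)})_{m\in N\Z^n}\big\|_{\ell^{p_1}}$. Applying the $\ell^p$ inequality to each $\psi_mc$ gives
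\begin{equation}\label{abs}
[\,|c|\,]\le2\cdot7^nC_0\big([\,|Ac|\,]+[\,a_N|c|\,]\big).
\end{equation}
The norm $[\cdot]$ is equivalent to the $\ell^{p_1}$-norm with distortion $N^{n|1/p-1/p_1|}$. Under (L1), the operator $a_N$ therefore has norm $O(N^{-s/2})$ for $[\cdot]$ if $|1/p-1/p_1|\le s/(2n)$. Under (L2), its norm is at most $2^n\sum_k\theta(k)\min\{1,|k|/N\}$ for every $p_1$, because translations have norm at most $2^n$. In both cases the last term of \eqref{abs} can be absorbed for large $N$. This proves the inequality in $\ell^{p_1}$, and a bounded number of such steps reaches every exponent.

Now regard $\ell^{p,q}$ as an $\ell^p$-sum over $\Z$ of $\ell^q$-sums. The corresponding blocks of $A$ are dominated by $\|a(k_1,\cdot\,;l_1,\cdot)\|_{\W^0}$, which satisfies (L1) or (L2) on $\Z$. So the case $n=1$ lets us change $p$ with $q$ fixed. The case $n=d+1$ lets us move along the diagonal $p=q$. The path $(p,q)\to(q,q)\to(q_1,q_1)\to(p_1,q_1)$ completes the proof. \eop

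\section{Frame property of sampling systems}

In this section we treat point samples and local averages together. We relate their stability to the convergence of an iteration and to the rate of innovation.

\begin{Df}
A sampling system of size $L$ consists of a countable family $\Lambda$ of points of $\R^{d+1}$, probability measures $\mu_\lambda$ supported within distance $L$ of $\lambda$, and weights $w_\lambda>0$ with $\sum_{\lambda\in Q_k}w_\lambda\le L$ for all $k$. Put
$$\mu_\lambda(f)=\int f\,d\mu_\lambda,\quad Uf=\big(\sqrt{w_\lambda}\,\mu_\lambda(f)\big)_{\lambda\in\Lambda},\quad
\|c\|_{p,q}=\big\|(\|c\|_{\ell^2(\Lambda\cap Q_k)})_k\big\|_{\ell^{p,q}}.$$
The system is $(p,q)$-stable if $\|f\|_{L^{p,q}}\le C\|Uf\|_{p,q}$ on $V_{p,q}$. It is stable, with lower bound $A>0$, if $\|Uf\|_{\ell^2}^2\ge A\|f\|^2_{L^2}$ on $V_2$.
\end{Df}

Let $X=UT$. The block of $X$ from $L^2(Q_l)$ to $\ell^2(\Lambda\cap Q_k)$ has Hilbert--Schmidt norm at most
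$$a(k,l)=\sqrt L\sum_{|k'-k|\le L+1}\kappa(k',l).$$
This matrix has finite $\W$-norm, and it is localized if $K$ is. Hence $X$ and its transpose $X^*$ are bounded between $\E^{p,q}$ and the data space, for all $p,q$. Define
$$R=\gamma TX^*U,\qquad\gamma=\|K\|_\W^{-2}\|a\|_\W^{-2}.$$
Given data $Uf+e$, where $e$ is an error, we iterate
\begin{equation}\label{alg}
f_1=\gamma TX^*(Uf+e),\qquad f_{n+1}=f_1+(I-R)f_n.
\end{equation}
For symmetric $K$ this is the classical frame algorithm.

\begin{Tm}\label{iter}
Consider a sampling system of size $L$.
\begin{enumerate}
\item[(i)] If it is stable with lower bound $A$, there are $r<1$ and $C$, depending only on $K$, $L$ and $A$, such that
\begin{equation}\label{est}
\|f-f_n\|_{L^{p,q}}\le Cr^n\|f\|_{L^{p,q}}+C\|e\|_{p,q}
\end{equation}
for all $f\in V_{p,q}$ when $p=q=2$. If $K$ is localized, this holds for all $1\le p,q\le\infty$.
\item[(ii)] If $K$ is localized, the following are equivalent: the system is $(p,q)$-stable for one pair; it is $(p,q)$-stable for all pairs; for one pair, \eqref{est} holds on $V_{p,q}$ with $e=0$, some $C$ and some $r<1$.
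\end{enumerate}
\end{Tm}
{\bf Proof}\ (i) Put $G=T-\gamma TX^*X$. By induction,
\begin{equation}\label{err}
f-f_n=G^nf-\gamma\sum_{m=0}^{n-1}G^mTX^*e.
\end{equation}
On the Hilbert space $V_2$ we have $R=\gamma HU^*U$, where $H=TT^*|_{V_2}$. Since $\|f\|^2=\langle T^*f,f\rangle$ for $f\in V_2$, we have $I\le H\le\|K\|_\W^2I$. Thus $\gamma AI\le\gamma H^{1/2}U^*UH^{1/2}\le I$. The identity
$$G^n=H^{1/2}\big(I-\gamma H^{1/2}U^*UH^{1/2}\big)^nH^{-1/2}T$$
gives $\|G^n\|_{L^2\to L^2}\le\|K\|_\W^2(1-\gamma A)^n$. This proves \eqref{est} in $L^2$ with $r=1-\gamma A/2$.

Let $K$ be localized, and complexify the spaces. For $|\zeta|\ge r$, the operator $\zeta-G$ is bounded below on $L^2$, uniformly in $\zeta$. Its blocks are dominated by the localized matrix $|\zeta|I+\kappa+\gamma\kappa a^{\top}a$. By Lemma \ref{transfer}, it is bounded below on $\E^{p,q}$, uniformly for $|\zeta|=r$. A spectral value of maximal modulus is an approximate eigenvalue, so the spectral radius of $G$ on $\E^{p,q}$ is less than $r$. Cauchy's formula on $|\zeta|=r$ yields $\|G^n\|\le Cr^n$ on $\E^{p,q}$. Now \eqref{est} follows from \eqref{err} and Lemma \ref{env}.

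(ii) By Lemma \ref{env}, the system is $(p,q)$-stable if and only if $g\mapsto(g-Tg,Xg)$ is bounded below on $\E^{p,q}$. So Lemma \ref{transfer} shows that the first two conditions are equivalent, and they imply the third by (i). If the third holds, fix $n$ with $Cr^n\le1/2$. Then $\|f\|_{L^{p,q}}\le2\|f_n\|_{L^{p,q}}\le C_n\|Uf\|_{p,q}$. \eop

The next theorem is a trace comparison of the kind used in \cite{fghkr,bv}. It requires neither symmetry of $K$ nor a lower bound on its diagonal.

\begin{Tm}\label{trace}
Let $K$ be localized. For a stable sampling system, let $P$ be the orthogonal projection of $\ell^2(\Lambda)$ onto $UV_2$. Then, uniformly in the position of $Q$,
$$\sum_{\lambda\in Q}P_{\lambda\lambda}=\int_QK(z,z)\,dz+o(|Q|)=\nu(Q)+o(|Q|).$$
In particular, $D(\Lambda)\ge\rho$.
\end{Tm}
{\bf Proof}\ Put $Y=(U|_{V_2})^{-1}P$. Then $YX=T$, $XY=P$ and $Y=TY=YP$. Let $\chi$ and $\chi'$ be the cutoffs to $Q$ in $L^2$ and in $\ell^2(\Lambda)$. The norms $\|\chi T\|_\HS$, $\|\chi'X\|_\HS$ and $\|X\chi\|_\HS$ are $O(|Q|^{1/2})$. So are the Hilbert--Schmidt norms of $\chi Y=\chi TY$ and $Y\chi'=Y(\chi'XY)^*$. Since $\tr(\chi Y\chi'X\chi)=\tr(\chi'X\chi Y\chi')$,
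$$\tr(\chi T\chi)-\tr(\chi'P\chi')=\tr\big(\chi Y(I-\chi')X\chi\big)-\tr\big(\chi'X(I-\chi)Y\chi'\big).$$
Moreover,
$$\|(I-\chi')X\chi\|_\HS^2+\|\chi'X(I-\chi)\|_\HS^2\le C\sum_{k\in Q,\ l\notin Q}\big(a(k,l)+a(l,k)\big)=o(|Q|).$$
Indeed, for fixed $N$ the terms with $|k-l|\le N$ involve only $o(|Q|)$ indices $k$. The Schur norm of the rest of $a$ tends to zero as $N\to\infty$.

By the Cauchy--Schwarz inequality, the two traces differ by $o(|Q|)$. Also $\tr(\chi T\chi)=\tr((\chi T)(T\chi))=\int_QK(z,z)\,dz$. This proves the first equality. The second follows from the same argument with $(X,Y,P,\chi')$ replaced by $(T,\Pi,\Pi,\chi)$. The last assertion holds because $P_{\lambda\lambda}\le1$. \eop

To approach this lower bound we need a selection lemma. It is a block version of Ravichandran's theorem on principal submatrices \cite{ra}, proved by the method of Marcus, Spielman and Srivastava \cite{mss2}. Related selections with prescribed group sizes appear in \cite{cl}. We include a proof of the form we use.

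\begin{Lm}\label{select}
Let $P$ be a real orthogonal projection on $\ell^2(\Lambda)$, let $\Lambda$ be partitioned into finite sets $\Lambda_m$, and let $0<\beta<1$. There is $\Lambda'\subset\Lambda$ such that $\|c\|_{\ell^2(\Lambda')}\ge\beta\|c\|_{\ell^2(\Lambda)}$ on the range of $P$, and
\begin{equation}\label{count}
\#(\Lambda'\cap\Lambda_m)\le\sum_{\lambda\in\Lambda_m}P_{\lambda\lambda}+7\beta\,\#\Lambda_m+\frac2\beta\qquad\text{for all }m.
\end{equation}
\end{Lm}
{\bf Proof}\ It suffices to find $\Lambda'$ satisfying \eqref{count} such that the principal submatrix of $P$ on $\Lambda\setminus\Lambda'$ has norm at most $1-\beta^2$. By a diagonal argument, it is enough to do this for finitely many nonempty blocks and a real symmetric matrix $0\le P\le I$.

A real polynomial is real stable if it has no zero whose coordinates all lie in the open upper half-plane. A real point $\zeta$ is above the roots of $F$ if $F(\zeta')>0$ whenever $\zeta'\ge\zeta$ coordinatewise. We use the following standard facts; see \cite[Sections 3--5]{mss2}.
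\begin{enumerate}
\item[(a)] The polynomial $\det(\operatorname{diag}(\zeta_\lambda)-P)$ is real stable. Identifying variables, fixing a variable at a real value, and differentiating in a nonnegative direction each give a real stable polynomial or zero.
\item[(b)] Above the roots of a real stable $F$, each function $\Psi^j_F=\partial_jF/F$ is nonnegative, and is nonincreasing and convex in each variable.
\item[(c)] Suppose that univariate polynomials have the same degree and positive leading coefficients, and that all their convex combinations are real-rooted. Then one of them has largest root at most that of their sum.
\end{enumerate}
Let $F_0$ be the determinant in (a), with one variable $\zeta_m$ for each block. Since $(1+\beta-t)^{-1}\le t/\beta+1$ on $[0,1]$, at the point $(1+\beta,\dots,1+\beta)$ we have
$$\Psi^m_{F_0}\le\phi_m:=\beta^{-1}\sum_{\lambda\in\Lambda_m}P_{\lambda\lambda}+\#\Lambda_m.$$

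\emph{One step.} Let $F$ be real stable with $\partial_mF\not\equiv0$. Suppose that $\zeta-te_m$ is above its roots for all $t<\tau$, where $\tau>0$, and that $\Psi_F^j(\zeta)\le\phi_j$ for all $j$. Let $0<t\le(\phi_m+1/\tau)^{-1}$ and $\zeta'=\zeta-te_m$. Writing $\Psi^m_F$ as a sum of reciprocal distances to roots gives $\Psi^m_F(\zeta')\le\phi_m/(1-t/\tau)\le1/t$. By (b), $\Psi^m_F$ is strictly positive above the roots, since otherwise $\partial_mF$ would vanish on an orthant. So $\zeta'$ is above the roots of $\partial_mF$. Again by (b),
$$\Psi^j_{\partial_mF}(\zeta')=\Psi^j_F(\zeta')+\frac{\partial_m\Psi^j_F(\zeta')}{\Psi^m_F(\zeta')}\le\Psi_F^j(\zeta')+t\,\partial_m\Psi^j_F(\zeta')\le\Psi^j_F(\zeta)\le\phi_j.$$
If $\partial_mF\equiv0$, we can lower $\zeta_m$ without differentiating.

\emph{Two phases.} Every nonzero derivative of $F_0$ is a sum of principal minors, and so is positive when all coordinates exceed $1$. Hence we can lower all coordinates from $1+\beta$ to $1+\beta^2$ using $\tau=\beta^2$. We then lower them to $1-\beta^2$ using $\tau=1/\phi_m$. This value is admissible because $\Psi^m_F\le\phi_m$ at every point $\ge\zeta$. The number of derivatives taken in $\zeta_m$ is
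$$n_m\le\lceil(\beta-\beta^2)(\phi_m+\beta^{-2})\rceil+\lceil4\beta^2\phi_m\rceil\le(1+3\beta)\beta\phi_m+2/\beta,$$
which is at most the right side of \eqref{count}. All roots of $(\prod_m\partial_m^{n_m}F_0)(t,\dots,t)$ are less than $1-\beta^2$.

\emph{Selection.} Applying $\partial_m$ to a principal minor gives the sum of the minors obtained by deleting one remaining index of $\Lambda_m$. A convex combination of these is a derivative in a nonnegative direction. By (a), it is real-rooted after we apply the remaining derivatives and identify all variables. By (c), we can therefore replace the derivatives, one at a time, by deletions without increasing the largest root. Let $\Lambda'$ be the set of deleted indices. \eop

\begin{exam}\label{ex}\rm
Let $K(z,z')=\sum_k\varphi(z-k)\widetilde\varphi(z'-k)$, where $\varphi,\widetilde\varphi$ are real continuous biorthogonal generators in the Wiener amalgam space $W(L^1)$, as in \cite[Example 2.1]{js}. Then (L2) holds. The second equality of Theorem \ref{trace}, whose proof involves no sampling system, gives $\rho=\int\varphi\widetilde\varphi=1$.

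Now let $\varphi=\widetilde\varphi$ be supported in a cube of side $h<1/2$. Then $\omega_h(K)\ge|K|$, so $\|\omega_h(K)\|_\W\ge1$. Either of the conditions $r_1<1$ and $r_2<1$ therefore forces $\delta,\delta'<h$, and hence a firing rate of at least $c_dh^{-d-1}$. Theorem \ref{main} gives the rate $1+\varepsilon$ for every generator.
\end{exam}

\section{Timing sampling and reconstruction near the critical rate}

We use the two kinds of machines considered in \cite{gv,js}.

\begin{Df}
A TEM maps a continuous function $g$ to an increasing sequence $(t_i)_{i\in\Z}$ with $t_i\to\pm\infty$ as $i\to\pm\infty$. It uses continuous test functions $\Phi_i$, each determined by the firing times preceding $t_i$. The time $t_i$ is the first $t>t_{i-1}$ at which
$$g(t)=\Phi_i(t),\qquad\text{respectively}\qquad\int_{t_{i-1}}^tg(u)e^{\alpha(u-t)}\,du=\Phi_i(t).$$
The first is a crossing machine (C-TEM). The second is an integrate-and-fire machine (IF-TEM) with leakage $\alpha\ge0$.
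\end{Df}

A \emph{scheme} is a relatively separated set $\Gamma=\{y_j\}$ with machines of one kind at its points. A \emph{pattern} is a set $\Lambda=\{(x_i^{(j)},y_j)\}$, where for each $j$ the times increase and tend to $\pm\infty$. An input $f$ produces a pattern $\Lambda(f)$, and $D(\Lambda(f))$ is its \emph{firing rate}.

To $\lambda=(x_i^{(j)},y_j)$ we attach a probability measure $\mu_\lambda$. In a C-pattern it is the point mass at $\lambda$. In an IF-pattern it is the normalization of $e^{\alpha u}du$ on $[x_{i-1}^{(j)},x_i^{(j)}]\times\{y_j\}$. In both cases, the samples $\mu_\lambda(f)$ for $\lambda\in\Lambda(f)$ can be computed from the firing times.

A pattern with bounded gaps $x_i^{(j)}-x_{i-1}^{(j)}$ is a sampling system, for example with the gaps as weights. Thus Theorem \ref{iter} applies to every scheme with bounded gaps. We call a pattern \emph{regular} if its gaps lie in a compact subinterval of $(0,\infty)$. In our constructions, regular patterns carry unit weights.

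We first sharpen both theorems of \cite{js} for arbitrary dense machines. The factorization in the proof was used for point samples in $L^p$ by Nashed and Sun \cite{ns}. Let $\{u_j\}$ be a nonnegative measurable partition of unity subordinate to the balls $B(y_j,\delta')$, and put
$$Sf(x,y)=\sum_{i,j}\mu_{(x_i^{(j)},y_j)}(f)\,\chi_{(x_{i-1}^{(j)},x_i^{(j)}]}(x)\,u_j(y).$$

\begin{Tm}\label{dense}
Consider a pattern of either kind, with any leakage. Suppose that its gaps are at most $\delta$, that the balls $B(y_j,\delta')$ cover $\R^d$, and that $r_0<1$ in \eqref{r0}. Then the iteration $f_1=TSf$, $f_{n+1}=f_1+(I-TS)f_n$ satisfies
$$\|f-f_n\|_{L^{p,q}}\le\|K\|_\W\,r_0^n\,\|f\|_{L^{p,q}}$$
for all $1\le p,q\le\infty$ and $f\in V_{p,q}$.
\end{Tm}
{\bf Proof}\ The value $Sg(z)$ is an average of values of $g$ within distance $\sqrt{\delta^2+\delta'^2}$ of $z$. So the kernel of $E=T-ST$ is dominated by $\omega_{\sqrt{\delta^2+\delta'^2}}(K)$, and $\|E\|\le r_0$ on $L^{p,q}$. Since $ET=E$, we get $f-f_n=(TE)^nf=TE^nf$. \eop

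As $\|K\|_\W\ge1$, we have $\|K\|_\W r_0^n\le r_1^n\le r_2^n$. We now come to the main theorem.

\begin{Tm}\label{main}
Let $K$ satisfy \eqref{K}, and fix $\varepsilon>0$, $M>0$ and $\alpha\ge0$. All inputs $f$ below are real and satisfy $\|f\|_\infty<M$.
\begin{enumerate}
\item[(i)] Suppose that $K$ is localized. For C-TEMs, and also for IF-TEMs with leakage $\alpha$, there are a scheme and constants $C$ and $r<1$ with the following property. For all $1\le p,q\le\infty$ and all inputs $f\in V_{p,q}$, the pattern $\Lambda(f)$ is regular and stable,
$$D(\Lambda(f))\le\rho+\varepsilon,$$
and the iterates \eqref{alg} satisfy \eqref{est}.
\item[(ii)] Suppose that $K$ is localized. If a pattern of either kind, with some weights, is a $(p,q)$-stable sampling system for some pair $(p,q)$, then its rate is at least $\rho$.
\item[(iii)] Without localization, there are a C-scheme with $D(\Lambda(f))\le\rho+\varepsilon$ and an IF-scheme with leakage $\alpha$ and $D(\Lambda(f))\le2\rho+\varepsilon$, for which \eqref{est} holds with $p=q=2$. For $1\le p,q\le2$, inputs $f\in V_{p,q}$ and $e=0$, the functions
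$$g_n=T\Big(\sum_{k\in\Z^{d+1}}\chi_{Q_k}f_{n+|k|}\Big)$$
satisfy $\|f-g_n\|_{L^{p,q}}\le Cr^n\|f\|_{L^{p,q}}$. The constants $C$ and $r<1$ do not depend on $f$.
\end{enumerate}
\end{Tm}

The proof needs three lemmas. The first removes firings from a stable pattern. For IF-patterns, we select among integrals with a common starting point, because these do not change when other firings are removed.

\begin{Lm}\label{thin}
Let $K$ be localized and $\varepsilon>0$. Every stable regular pattern of either kind contains a stable regular pattern of the same kind with rate at most $\rho+\varepsilon$.
\end{Lm}
{\bf Proof}\ Let the gaps of $\Lambda$ lie in $[h,L]$. Mark every $N$-th firing of each device, with $N$ so large that the marked points have rate at most $\varepsilon/2$.

For a C-pattern put $\mu'_\lambda=\mu_\lambda$. For an IF-pattern, let $\mu'_\lambda$ be the normalization of $e^{\alpha u}du$ on the segment that ends at $\lambda$ and starts at the last marked firing of the same device strictly before $\lambda$. Along one device, $\mu_i'=\mu_i$ if firing $i-1$ is marked. Otherwise
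$$\mu_i'=(1-\theta_i)\mu'_{i-1}+\theta_i\mu_i\quad\text{with}\quad h/(NL)\le\theta_i\le1.$$
Solving for $\mu_i$ shows that $\{\mu'_\lambda\}$ is a stable sampling system.

Let $P$ be the projection associated with this system. Tile $\R^{d+1}$ by equal cubes $Q$, and apply Lemma \ref{select} to the blocks $\Lambda\cap Q$, which have $O(|Q|)$ elements. Take $\beta$ small and then $|Q|$ large. By Theorem \ref{trace}, we obtain $\Lambda'$ with $D(\Lambda')\le\rho+\varepsilon/2$ such that $\{\mu'_\lambda\}_{\lambda\in\Lambda'}$ is stable.

Let $\Lambda_0$ consist of $\Lambda'$ and the marked points. It is a regular pattern of rate at most $\rho+\varepsilon$; denote its own measures by $\mu^0_\lambda$. Each $\mu'_\lambda$ with $\lambda\in\Lambda'$ is a convex combination of these measures, and each of them occurs in at most $N$ such combinations. Hence
$$\sum_{\lambda\in\Lambda'}|\mu'_\lambda(f)|^2\le N\sum_{\lambda\in\Lambda_0}|\mu^0_\lambda(f)|^2,$$
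and $\Lambda_0$ is stable. \eop

\begin{Lm}\label{jitter}
Let $\Lambda_0$ be a stable regular pattern. For small $\eta>0$, all patterns obtained by moving each time by at most $\eta$ are regular and stable, with a common size and lower bound. For a C-pattern, stability also persists if each $\mu_\lambda$ is replaced by any probability measure supported within distance $\eta$ of $\lambda$.
\end{Lm}
{\bf Proof}\ Let $\widetilde\mu_\lambda$ be the new measures. The change in $X$ has kernel
$$b(\lambda,z')=\int K(z,z')\,d(\mu_\lambda-\widetilde\mu_\lambda)(z).$$
By Lemma \ref{env}, $\sup_{z'}\sum_\lambda|b(\lambda,z')|$ is bounded uniformly for small $\eta$. For a C-pattern, $\int|b(\lambda,z')|\,dz'\le\|\omega_\eta(K)\|_\W$. For an IF-pattern, this integral is at most $\|K\|_\W$ times the total variation of $\mu_\lambda-\widetilde\mu_\lambda$, which is $O(\eta)$ by regularity. By Schur's test, the change in $X:L^2\to\ell^2$ tends to zero uniformly as $\eta\to0$. \eop

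The last lemma uses a steep reference signal to confine the firing times. This idea is familiar from sine-wave crossings \cite{bd}.

\begin{Lm}\label{machine}
Let $\Lambda_0$ be a regular pattern and $\eta>0$. For either kind of machine and any leakage, there is a scheme such that, for every continuous $f$ with $\|f\|_\infty<M$, the pattern $\Lambda(f)$ is obtained from $\Lambda_0$ by moving each time by at most $\eta$.
\end{Lm}
{\bf Proof}\ Let the gaps lie in $[h,L]$ with $L\ge1$. We may assume $\eta\le h/4$. Put $b=2LM/\eta\ge8M$. Fix a device, and let $(\tau_i)$ be its times in $\Lambda_0$. After a firing at time $t'$, let $\tau_{i-1}$ be the nearest of these times (the earlier one in case of a tie), and use the test function
$$\Phi(t)=b(\tau_i-t).$$
We have $t'<\tau_i-\eta$ and $\tau_i+\eta-t'\le2L$. So, on $[t',\tau_i+\eta]$, both the signal and its leaky integral $F(t',t)$ have modulus less than $2LM=b\eta$. The next firing therefore occurs in $[\tau_i-\eta,\tau_i+\eta]$.

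For a C-TEM, this firing depends only on $i$, so the output sequence exists and is unique. For an IF-TEM, $|\partial_tF|=|f-\alpha F|\le2M$ and $|\partial_{t'}F|\le M$. The crossing is then unique, and it is a Lipschitz function of $t'$ with constant at most $M/(b-2M)\le1/6$. Composing these contractions between consecutive windows gives exactly one two-sided output sequence. \eop

\noindent{\bf Proof of Theorem \ref{main}}\ Let $1/h$ be a large integer, and regard $\Lambda_h=h\Z^{d+1}$ as a pattern of either kind. Put
$$S_hf=\sum_{\lambda\in\Lambda_h}\mu_\lambda(f)\chi_{\lambda+[0,h)^{d+1}},\qquad E=T-S_hT,\qquad t=\|\omega_{h\sqrt{d+4}}(K)\|_\W.$$
The kernel of $E$ is dominated by $\omega_{h\sqrt{d+4}}(K)$, and $t\to0$ as $h\to0$. For $f\in V_2$,
$$h^{(d+1)/2}\|Uf\|_{\ell^2}=\|S_hf\|_{L^2}\ge(1-t)\|f\|_{L^2}.$$
Thus $\Lambda_h$ is stable for small $h$.

(i) Lemma \ref{thin} gives a stable regular pattern $\Lambda_0\subset\Lambda_h$ of rate at most $\rho+\varepsilon$. Choose $\eta$ by Lemma \ref{jitter} and the scheme by Lemma \ref{machine}. Bounded displacements do not change the rate. All the patterns $\Lambda(f)$ have a common size and lower bound, so Theorem \ref{iter}(i) gives \eqref{est} with uniform constants.

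(ii) This follows from Theorem \ref{iter}(ii) and Theorem \ref{trace}.

(iii) Theorem \ref{trace} is not available, so we estimate the trace for the C-pattern $\Lambda_h$ directly. Let $P'$ be the orthogonal projection of $L^2$ onto $S_hV_2$. Identifying $\ell^2(\Lambda_h)$ isometrically with the step functions, we get $\sum_{\lambda\in Q}P_{\lambda\lambda}=\|\chi_QP'\|^2_\HS$. Moreover,
$$P'=(\Pi-E\Pi)Y,\qquad Y=(S_h|_{V_2})^{-1}P',\qquad\|Y\|\le(1-t)^{-1}.$$
The kernel of $E$ is bounded by $2\|K\|_\infty$, so $\|\chi_QE\|_\HS^2\le2t\|K\|_\infty|Q|$. Therefore
$$\Big(\sum_{\lambda\in Q}P_{\lambda\lambda}\Big)^{1/2}\le\frac{\nu(Q)^{1/2}+(2t\|K\|_\infty|Q|)^{1/2}}{1-t}.$$
Since $\nu(Q)\le\|\kappa\|_\W^2|Q|$, for small $h$ we have $\sum_{\lambda\in Q}P_{\lambda\lambda}\le\nu(Q)+\varepsilon|Q|/8$ for every $Q$. Apply Lemma \ref{select} and add sparse marked points, as in Lemma \ref{thin}. This gives a stable regular C-pattern $\Lambda_0$ of rate at most $\rho+\varepsilon/2$.

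For IF-TEMs, use the pattern $\Lambda_0\cup(\Lambda_0-(h',0))$ with $0<h'<h/2$. It is regular and has rate at most $2\rho+\varepsilon$. Its measure at each $\lambda\in\Lambda_0$ is supported within distance $h'$ of $\lambda$, so it is stable for small $h'$ by Lemma \ref{jitter}.

In both cases, Lemmas \ref{jitter} and \ref{machine} and Theorem \ref{iter}(i) give the scheme and \eqref{est} in $L^2$. Finally, for $p,q\le2$, Lemma \ref{env} yields
$$\|f-g_n\|_{L^{p,q}}\le\|\kappa\|_\W\sum_k\|f-f_{n+|k|}\|_{L^2}\le C\sum_kr^{n+|k|}\|f\|_{L^2}\le C'r^n\|f\|_{L^{p,q}}.$$
\eop

In part (iii), stability under errors is proved only in $L^2$. We do not know whether it can be achieved for all $p,q\le2$, or whether the factor $2$ for IF-TEMs is necessary.

\section{Exponents larger than two}

In the final section we show that localization cannot be dropped from Theorem \ref{main}(i), and that the range of exponents in Theorem \ref{main}(iii) cannot be enlarged.

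\begin{Tm}\label{counter}
Let $1\le p,q\le\infty$ with $\max(p,q)>2$, and let $\alpha\ge0$ and $D_0>0$. There is a smooth real symmetric kernel $K$ satisfying \eqref{K}, with $\rho\le3$, which has the following property. For every C-pattern, and every IF-pattern with leakage $\alpha$, of rate at most $D_0$, some nonzero $g\in V_{p,q}$ has all its samples equal to zero.
\end{Tm}

Thus, whatever the test functions, if an input $f$ produces a firing rate of at most $D_0$, then $f$ and another signal $f+g$ have the same samples on $\Lambda(f)$.

The unweighted Schur condition allows an expander graph to be built into the kernel. Tessera \cite{te2} used non-amenability in a related way to show that the Schur algebra is not inverse-closed. We need the existence of bipartite Ramanujan multigraphs of all sizes, in the following form.

\begin{Lm}\label{ram}{\rm\cite{mss4}}
Let $F$ and $F'$ be finite sets with $\#F'=\Delta\,\#F$, where $\Delta\ge3$ is an integer. There are $\Delta$-to-one maps $\pi_1,\pi_2:F'\to F$ such that the doubly stochastic matrix
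$$\Delta^{-1}\#\{w\in F':\pi_1w=i,\ \pi_2w=j\},\qquad i,j\in F,$$
has $\ell^2$-norm at most $2/\sqrt\Delta$ on vectors of mean zero.
\end{Lm}

\noindent{\bf Proof of Theorem \ref{counter}}\ Fix a finite $p_0$ with $2<p_0\le\max(p,q)$, and an integer $m\ge60(D_0+1)$. Let $\Delta_1,\Delta_2\ge144$ be integers, with $\Delta_2$ a $d$-th power, and put $\Delta=\Delta_1\Delta_2$. They will be chosen in Step 5.

\emph{Step 1. Layers.} For $n\ge0$, choose pairwise disjoint intervals $\Omega_n'\subset\Z$ with $2(m\Delta_1)^n$ points, and cubes $\Omega_n''\subset\Z^d$ with $2^d\Delta_2^n$ points. The elements of $\Omega_n=\Omega_n'\times\Omega_n''$ are the \emph{sites} of layer $n$. The elements of $\Sigma_n=\Omega_n\times\{1,\dots,m\}$ are its \emph{slots}.

Apply Lemma \ref{ram} to the pairs $(\Omega_n'\times\{1,\dots,m\},\Omega'_{n+1})$ and $(\Omega_n'',\Omega''_{n+1})$, and take products. This gives $\Delta$-to-one maps $\pi_1,\pi_2:\Omega_{n+1}\to\Sigma_n$. Their matrix is a tensor product, so it has norm at most $1/6$ on vectors of mean zero. Hence, if $F\subset\Sigma_n$ has relative size $u$,
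\begin{equation}\label{mix}
\#\{w\in\Omega_{n+1}:\pi_1w\in F,\ \pi_2w\in F\}\le(u^2+u/6)\,\#\Omega_{n+1}.
\end{equation}
The $2\Delta$ pairs $(w,i)$ with $\pi_iw=\sigma$ are called the \emph{children} of the slot $\sigma$. Different slots have disjoint sets of children.

\emph{Step 2. The kernel.} We consider sequences $\xi(v,i)$, indexed by sites $v$ and $i\in\{1,2\}$, and sequences $c(\sigma)$, indexed by slots. Let $B$ act at each site by the $m\times2$ matrix with rows
$$\sqrt{2/m}\,\big(\cos(\pi l/m),\ \sin(\pi l/m)\big),\qquad 1\le l\le m.$$
Then $B^*B=I$, and any two of these rows are linearly independent. Put
$$(A\xi)(\sigma)=(2m\Delta)^{-1/2}\sum_{\pi_iw=\sigma}\xi(w,i),\qquad E=I-BB^*,\qquad\Theta=B+EA.$$
We have $AA^*=I/m$ and $\Theta^*\Theta=I+A^*EA$. Since $(A^*EA)^2=A^*EA/m$, the orthogonal projection onto $\Theta\ell^2$ is
$$P=\Theta\Big(I-\frac m{m+1}A^*EA\Big)\Theta^*.$$
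As $P\le\Theta\Theta^*$, the trace of $P$ over the slots of one site is at most $2+m\cdot\frac1m=3$.

The matrices $A$ and $B$ have boundedly many nonzero entries in each row and column. They also link each time coordinate to boundedly many time coordinates, because the time coordinate of $\pi_iw$ depends only on that of $w$. Both properties pass to $P$, whose entries are bounded by $1$. So the matrix $\max_{l,l'}|P((v,l),(v',l'))|$ has finite $\W$-norm.

Choose smooth real functions $\varphi_1,\dots,\varphi_m$ of unit $L^2$-norm, supported in pairwise disjoint closed boxes $O_l\subset(0,1)^{d+1}$, such that
\begin{equation}\label{mean}
\int_\R\varphi_l(x,y)e^{\alpha x}\,dx=0\qquad\text{for all }y.
\end{equation}
For $\sigma=(v,l)$ put $\varphi_\sigma=\varphi_l(\cdot-v)$, and define
$$K(z,z')=\sum_{\sigma,\sigma'}P(\sigma,\sigma')\varphi_\sigma(z)\varphi_{\sigma'}(z').$$
Then $\|K\|_\W<\infty$ and $\|\omega_\delta(K)\|_\W=O(\delta)$. The operator $T$ is an orthogonal projection on $L^2$, and $\rho\le3$.

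\emph{Step 3. Most slots are good.} Let $\Lambda$ be a pattern with $D(\Lambda)\le D_0$. Call a slot $(v,l)$ \emph{hit} if $v+O_l$ contains a point of $\Lambda$. If $\sigma$ is not hit, all samples of $\varphi_\sigma$ vanish. For IF-patterns this follows from \eqref{mean}, since each line $\R\times\{y_j\}$ meets the box within a single interval between firings.

All side lengths of $\Omega_n$ tend to infinity. So there is $n_0$ such that each layer $n\ge n_0$ has at most $(D_0+1)\#\Omega_n\le\#\Sigma_n/60$ hit slots. In these layers, start with no bad sites and apply the following two rules repeatedly.
\begin{itemize}
\item A slot is \emph{bad} if it is hit, or if at least $9/10$ of its children lie at bad sites.
\item A site is \emph{bad} if at least $m-1$ of its slots are bad.
\end{itemize}
The bad sets increase, and they stabilize in each layer. We claim that, at every stage, at most $1/10$ of the sites of each layer are bad.

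Assume this for layer $n+1$. Let $F\subset\Sigma_n$ be the set of slots with at least $9/10$ of their children at bad sites, and let $u$ be its relative size. Count the pairs $(w,i)$ with $w$ bad and $\pi_iw\in F$, and divide by $\#\Omega_{n+1}$. A site $w$ is counted twice only if both $\pi_1w$ and $\pi_2w$ lie in $F$. By \eqref{mix},
$$\tfrac95u\le\min\big\{\tfrac15,\ \tfrac1{10}+u^2+\tfrac16u\big\}.$$
The first bound gives $u\le1/9$, and then the second gives $u\le1/15$. So the proportion of bad slots in layer $n$ is at most $1/60+1/15=1/12$. The proportion of bad sites is at most $m/(12(m-1))\le1/10$, which proves the claim.

Call a slot or site \emph{good} if it never becomes bad. Layer $n_0$ contains a good slot. Every good site has at least two good slots. Every good slot is not hit and has more than $\Delta/5$ children at good sites.

\emph{Step 4. A signal with zero samples.} Choose a good slot in layer $n_0$ and two of its children at good sites. Give $\xi$ the values $1$ and $-1$ there, and the value $0$ elsewhere in the layers $n\le n_0+1$. Put $c=0$ in the layers $n\le n_0$. We write $\xi_n$ and $c_n$ for the restrictions to layer $n$.

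Suppose that $n>n_0$, and that $\xi_n$ has been defined and is supported on good sites. Using two good slots at each such site, choose $c_n$ supported on good slots with
$$B^*c_n=\xi_n,\qquad\|c_n\|_{p_0}\le C_m\|\xi_n\|_{p_0}.$$
Here $C_m$ depends only on $m$. If a good slot $\sigma\in\Sigma_n$ has $N_\sigma$ children at good sites, give $\xi_{n+1}$ the value $(2m\Delta)^{1/2}c(\sigma)/N_\sigma$ on each of them. Put $\xi_{n+1}=0$ elsewhere. Since $N_\sigma>\Delta/5$, this recursion gives
\begin{equation}\label{decay}
\|c_{n+1}\|_{p_0}\le C'_m\Delta^{1/p_0-1/2}\|c_n\|_{p_0}\quad(n>n_0),\qquad C'_m=5\sqrt{2m}\,C_m.
\end{equation}

By construction, $B^*c=\xi\ne0$ and $A\xi=c$ in all layers. Hence $\Theta\xi=BB^*c+Ec=c$. All the matrices have finitely many nonzero entries in each row, so $P\Theta=\Theta$ holds on arbitrary sequences. Therefore $Pc=c$. The function $g=\sum_\sigma c(\sigma)\varphi_\sigma$ is nonzero, satisfies $Tg=g$, and has all its samples equal to zero.

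\emph{Step 5. Integrability.} Let $g^{(n)}$ be the part of $g$ in layer $n$. If $p\ge p_0$, then $\|g^{(n)}\|_{L^{p,q}}\le C\,\#\Omega_n''\,\|c_n\|_{p_0}$. In this case fix $\Delta_2$, and take $\Delta_1$ so large that
$$\Delta_2C'_m\Delta^{1/p_0-1/2}<1.$$
Otherwise $q\ge p_0$, and $\|g^{(n)}\|_{L^{p,q}}\le C\,\#\Omega_n'\,\|c_n\|_{p_0}$. In this case fix $\Delta_1$, and take $\Delta_2$ so large that
$$m\Delta_1C'_m\Delta^{1/p_0-1/2}<1.$$
Both choices are possible because $p_0>2$, and neither depends on $\Lambda$. By \eqref{decay}, $\sum_n\|g^{(n)}\|_{L^{p,q}}<\infty$. Hence $g\in V_{p,q}$. \eop

\end{document}
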